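\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\Dcor}{\textsc{Dcor}}
\newcommand{\Dcov}{\textsc{Dcov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newcommand{\eps}{\varepsilon}

\title{\bf Distance Correlation Tests Without Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance correlation is routinely used to test independence on arbitrary data, but its limit theory assumes finite means. In this paper we replace that assumption by necessary and sufficient conditions, with no regularity imposed on the tails. We characterize the marginal distributions for which each of three tests detects every dependence: the chi-square test, the permutation test of the bias-corrected statistic, and the original permutation test. The first two need a moment of order $2/3$, the third needs order $1/2$, and neither exponent can be lowered. We also show that the chi-square test is valid at all small levels against every binary label if and only if the smaller of two independent copies of $|X|$ lies in the domain of attraction of the normal law. New null limits appear at and beyond this boundary; for two Cauchy variables the limit is normal with half of the usual variance. Finally, we give a closed-form test that is valid for all distributions and all sample sizes $n\geq4$, and prove that its limiting critical value is optimal at the conventional levels.
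\end{abstract}

\section{Introduction}

Let $(x_i,y_i)\in\RR^p\times\RR^q$, $i=1,\ldots,n$, be independent draws from a joint distribution $F_{XY}$ with non-degenerate marginals. We consider the testing problem
\begin{align*}
&H_0: F_{XY}=F_XF_Y,\\
&H_A: F_{XY}\neq F_XF_Y.
\end{align*}
Distance correlation \cite{SRB} is a standard tool for it, and is usually calibrated by permutation. Shen, Panda and Vogelstein \cite{SPV} proposed a much faster calibration, which compares $n$ times the bias-corrected statistic \cite{SR13,SR14} with the distribution $\chi_1^2-1$. They present this chi-square test as valid at small levels, universally consistent, and free of distributional assumptions.

The available theory, however, needs $\EE|X|+\EE|Y|<\infty$ or more. This applies to the original results \cite{SRB}, to metric spaces \cite{Lyons}, to high dimensions \cite{GFLS}, and to the recent justification of spectral p-values \cite{Edelmann}. The tests are used beyond that range: the simulations of both \cite{SRB} and \cite{SPV} include Cauchy variables. Existing remedies for heavy tails change the statistic, through a smaller exponent \cite{SRB}, another weight function \cite{DMMW}, or a bounded transformation \cite{LRR}. Janson \cite{Janson} studied the optimal moment conditions for the population quantity to be finite, and Edelmann, Richards and Vogel \cite{EVR} expressed the univariate distance variance through the middle spacing of four observations. These works do not determine when the tests themselves succeed. Since the statistic is self-normalized, it may well work when its population version is infinite. For Student's statistic, the corresponding null theory was developed in \cite{LMRS,LWZ,GGM}.

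In this paper we settle the question for the Euclidean distance in any fixed dimensions. Theorem~\ref{thm:cons} gives the exact condition for universal consistency of the chi-square test and of both permutation tests. The threshold is a moment of order $2/3$ with bias correction and of order $1/2$ without it. Theorem~\ref{thm:valid} gives the exact condition for validity of the chi-square test. When it fails, the actual error at nominal level $\alpha$ can be of order $1/\log^2(1/\alpha)$. Theorem~\ref{thm:cant} finds the best critical value that needs no assumption at all, which is $\sqrt{38}$ at level $0.05$.

The proofs of consistency write the statistic as an integral of two-by-two tables indexed by pairs of half-spaces. The counts in these tables are integers, and this yields lower bounds that survive when all the relevant moments diverge. The counterexamples come from shuffling part of the sample and from planting one joint outlier. We also derive the limiting null distributions, which are chi-square mixtures, normal laws of possibly reduced variance, Poisson-weighted quadratic forms, or a point mass at zero. Section~\ref{sec:ex} works out examples, and the Appendix contains the background and all proofs.

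\section{Method}

\subsection{The Three Tests and Their Consistency}

Write $T_n=n\Dcor_n(\mathbf X,\mathbf Y)$ for the bias-corrected statistic (see Appendix~\ref{sec:bg}), and $x_\alpha$ for the upper $\alpha$-quantile of $\chi_1^2-1$. The chi-square test rejects when $T_n>x_\alpha$. The permutation p-value of a statistic $S$ is $\PP(S^\pi\geq S\mid\mathbf X,\mathbf Y)$, where $S^\pi$ is computed after a uniform random permutation $\pi$ of $\mathbf Y$.

\begin{definition}
A test is \emph{universally consistent} for the marginals $(F_X,F_Y)$ if its p-value tends to $0$ in probability under every dependent joint distribution with these marginals.
\end{definition}

Let $a(u)=\inf\{t\geq0:\PP(|X|>t)\leq u\}$, and define $b(u)$ in the same way from $Y$. With $(X',Y')$ an independent copy of $(X,Y)$, put for real $n\geq1$
\begin{align*}
m_X(n)=\EE\min\{|X|,a(1/n)\},\qquad
\sigma_X(n)^2=\EE\min\{|X|,|X'|,a(1/n)\}^2,
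\end{align*}
and similarly for $Y$. Both functions are nondecreasing, and $\sigma_X\leq m_X$. If $\PP(|X|>t)$ is of order $t^{-s}$ with $s<1$, both are of order $n^{1/s-1}$.

\begin{theorem}\label{thm:cons}
Let $F_X$ and $F_Y$ be any non-degenerate distributions.
\begin{itemize}
\item[(a)] The chi-square test is universally consistent if and only if
\[m_X(n)m_Y(n)=O(n)\quad\text{and}\quad\sigma_X(n)\sigma_Y(n)=o(n).\]
Otherwise, at every level with $x_\alpha>0$, its power against some dependent distribution does not tend to $1$.
\item[(b)] The permutation test of the bias-corrected statistic is universally consistent if and only if
\[m_X(n)m_Y(n)=O(n)\quad\text{and}\quad m_X(n)+m_Y(n)=o(n).\]
\item[(c)] The permutation test of the biased statistic of \cite{SRB} is universally consistent if and only if
\[\sqrt t\;\PP(|X|\,|Y'|>t)\rightarrow0\quad\text{as }t\rightarrow\infty.\]
\end{itemize}
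\end{theorem}

The conditions in (a) and (b) differ only on the boundary, as both hold when $m_Xm_Y=o(n)$. So the chi-square calibration gives up almost nothing in consistency. The real loss comes from the bias correction:

\begin{corollary}\label{cor:mom}
The assumption $\EE|X|^s+\EE|Y|^s<\infty$ guarantees universal consistency of the tests in (a) and (b) if and only if $s\geq2/3$, and of the test in (c) if and only if $s\geq1/2$.
\end{corollary}

\subsection{Validity of the Chi-Square Test}

\begin{definition}
We call $X$ \emph{light} if $\sigma_X$ is bounded, \emph{critical} if $\sigma_X$ is unbounded and $a(1/n)=o(n\sigma_X(n))$, and \emph{heavy} otherwise.
\end{definition}

A variable with finite mean is light, a Cauchy variable is critical, and a Pareto variable of index below $1$ is heavy. By the quantile form of L\'evy's criterion \cite{CCHM}, $X$ is light or critical exactly when $\min\{|X|,|X'|\}$ is constant or in the domain of attraction of the normal law.

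\begin{theorem}\label{thm:valid}
There is an absolute constant $\alpha_0>0$ such that the following hold under independence.
\begin{itemize}
\item[(a)] If neither $X$ nor $Y$ is heavy, then $\limsup_n\PP(T_n>x_\alpha)\leq\alpha$ for all $\alpha\leq\alpha_0$.
\item[(b)] If $X$ is heavy, there is $c>0$ such that for every sufficiently small $\alpha$, some Bernoulli variable $Y$ gives
\[\limsup_n\PP(T_n>x_\alpha)\geq c/\log^2(1/\alpha).\]
\end{itemize}
\end{theorem}

A Bernoulli $Y$ corresponds to two-sample testing. The theorem is thus an analogue for distance correlation of the characterization of Student's statistic by Gin\'e, G\"otze and Mason \cite{GGM}.

\subsection{A Test Valid for All Distributions}

The permutation distribution of $T_n$ has mean $0$ and variance at most $2n/(n-3)$ for any data, by a calculation that goes back to Mantel \cite{Mantel}. Algorithm~\ref{alg} turns this into a p-value by Cantelli's inequality. This elementary bound turns out to be the best possible.

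\begin{algorithm}
\caption{The Assumption-Free Distance Correlation Test}\label{alg}
\begin{algorithmic}
\Require Paired data $(\mathbf X,\mathbf Y)$ of size $n\geq4$.
\Ensure A p-value for independence.
\State $T=n\Dcor_n(\mathbf X,\mathbf Y)$; \Comment{bias-corrected statistic}
\State $v_n=2n/(n-3)$; \Comment{permutation variance}
\State \Return $v_n/(v_n+\max\{T,0\}^2)$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cant}
Algorithm~\ref{alg} is valid at every level, for every $n\geq4$ and all marginals. It is universally consistent exactly when the chi-square test is. At level $\alpha=1/K$, with $K\geq2$ an integer, its critical value tends to $\sqrt{2(K-1)}$ and cannot be lowered: for every $x<\sqrt{2(K-1)}$ there are a real $X$ and an independent one-hot label $Y\in\RR^K$ with $\liminf_n\PP(T_n>x)>\alpha$.
\end{theorem}

\section{Supporting Theory}

We work with the kernels
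\[k(x,x')=\tfrac12(|x|+|x'|-|x-x'|),\qquad l(y,y')=\tfrac12(|y|+|y'|-|y-y'|).\]
A tilde denotes double centering with respect to the marginal distribution, $\|\cdot\|_2$ is the $L^2$ norm, and $(n)_r=n(n-1)\cdots(n-r+1)$.

\subsection{Two-by-Two Tables}

Consider the half-spaces $H=\{x:\langle\omega,x\rangle>t\}$ with $|\omega|=1$ and offset $t>0$. Give them the measure $d\omega\,dt$, scaled so that those containing $x$ have measure $|x|$. By Crofton's formula, those containing both $x$ and $x'$ have measure $k(x,x')$; Lyons \cite{Lyons} uses this embedding for distance covariance. Do the same for half-spaces $H'\subset\RR^q$ with offset $t'$.

We call $(H,H')$ a \emph{cell} and write $\iint$ for the integral over cells. Each cell sorts the sample into a table $n_{11},n_{10},n_{01},n_{00}$, with margins $n_H=n_{11}+n_{10}$ and $n_{H'}=n_{11}+n_{01}$. Put $\bar n=n_Hn_{H'}/n$.

\begin{theorem}\label{thm:table}
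For any data with $n\geq4$, the biased and bias-corrected distance covariances are
\[\Dcov_n^b=\frac4{n^2}\iint(n_{11}-\bar n)^2,\qquad\Dcov_n=4\iint D_n(H,H'),\]
where
\begin{align}
(n)_4D_n(H,H')&=(n_{11})_2(n_{00})_2+(n_{10})_2(n_{01})_2-2n_{11}n_{00}n_{10}n_{01}\label{eq:table}\\
&\geq-8n\,n_{10}n_{01}\one\{n_{11}\geq1\}.\label{eq:lower}
\end{align}
\end{theorem}

Integrating \eqref{eq:lower} shows that the negative part of $\Dcov_n$ is at most a constant times $n^{-3}\sum_i|x_i|\sum_i|y_i|$. This explains the exponent $2/3$, at which each of the two sums is of order $n^{3/2}$.

\subsection{The Limiting Null Distribution}

Write $|X|=a(U)$ and $|Y|=b(V)$ with $U,V$ uniform on $(0,1)$, breaking ties by independent randomization. For a pair of observations let $W_X=\max\{U,U'\}$ and $W_Y=\max\{V,V'\}$. Under independence, define
\[\Lambda_X(u)=\EE[k^2;W_X>u],\quad\Lambda_Y(u)=\EE[l^2;W_Y>u],\quad
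\tau_n=\frac{\EE[k^2l^2;W_XW_Y>1/n]}{\Lambda_X(1/n)\Lambda_Y(1/n)}\in[0,1].\]

\begin{theorem}\label{thm:null}
Let $X$ and $Y$ be independent.
\begin{itemize}
\item[(a)] If both are light, then $T_n\toD\sum_iw_i(\mc N_i^2-1)$, where the $\mc N_i$ are independent standard normal, $w_i\geq0$ and $\sum_iw_i^2=1$.
\item[(b)] If one is critical and the other is light, then $T_n\toD\mc N(0,2)$.
\item[(c)] If both are critical, then $T_n\toD\mc N(0,2\tau)$ along any subsequence on which $\tau_n\rightarrow\tau$.
\end{itemize}
\end{theorem}

Part (a) is the classical limit under a slightly weaker assumption. In part (c) some variance escapes, because the denominator counts cells that are almost never occupied. For heavy variables the largest few observations control the statistic, as in \cite{LMRS,LWZ}.

\begin{theorem}\label{thm:heavy}
Let $X$ and $Y$ be independent. Suppose $\PP(|X|>t)$ is regularly varying with exponent $-s$, $0<s<1$, and $X/|X|$ given $|X|>t$ converges in law to $\Theta$. Let $\zeta_i=\Gamma_i^{-1/s}\Theta_i$, with $\Gamma_i$ the arrival times of a unit Poisson process and $\Theta_i$ independent copies of $\Theta$. For $i\neq j$ let $w_{ij}$ be proportional to $k(\zeta_i,\zeta_j)$, with $w_{ij}\geq0$ and $\sum_{i\neq j}w_{ij}^2=1$. If $Y$ is light, then
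\[T_n\toD\sum_{i\neq j}w_{ij}\,\tilde l(Y_i,Y_j)/\|\tilde l\|_2,\]
where the $Y_i$ are independent copies of $Y$, independent of the weights. If $Y$ is not light, then $T_n\rightarrow0$ in probability. The same conclusions hold for $X=e^{1/U}$, with $w_{12}=w_{21}=1/\sqrt2$ and all other weights zero.
\end{theorem}

As a measure of dependence, the statistic needs more than it does as a test:

\begin{corollary}\label{cor:est}
The statement ``$\Dcor_n\rightarrow0$ in probability if and only if $X$ and $Y$ are independent'' holds for all joint distributions with marginals $(F_X,F_Y)$ exactly when $X$ and $Y$ are both light.
\end{corollary}

\section{Examples}\label{sec:ex}

The numbers in this section are limits computed from the theorems, with $x_{0.05}\approx2.841$.

\subsection{Cauchy Tails}

If $\PP(|Y|>t)$ is of order $1/t$, then $\sigma_Y(n)^2$ and $m_Y(n)$ are of order $\log n$, so $Y$ is critical. This covers the exponential relationship with Cauchy noise simulated in \cite{SPV}, where $X$ is bounded. All three tests are consistent there. The null limit is $\mc N(0,2)$ even for $p=q=1$, so the chi-square test at level $0.05$ has limiting size $0.022$.

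Now let $X$ and $Y$ both be standard Cauchy. Then $k$ equals $\min\{|X|,|X'|\}$ when the signs agree and is zero otherwise, so $\Lambda_X(u)=\int_u^1wa(w)^2dw\sim(4/\pi^2)\log(1/u)$. Under the weighting that defines $\tau_n$, the ratios $\log(1/W_X)/\log n$ and $\log(1/W_Y)/\log n$ are independent and asymptotically uniform. Hence $\tau_n\rightarrow1/2$ and
\[n\Dcor_n(\mathbf X,\mathbf Y)\toD\mc N(0,1).\]
At level $0.05$ the chi-square test has limiting size $0.002$, and the t-test of \cite{SR13} has limiting size $0.010$.

\subsection{Pareto Tails}

Table~\ref{tab} applies Theorem~\ref{thm:cons} to two Pareto marginals with the same index $s$. It shows that the three conditions are all different.

\begin{table}[ht]
\centering
\caption{Universal consistency when $\PP(X>t)=\PP(Y>t)=t^{-s}$ for $t\geq1$.}\label{tab}
\begin{tabular}{l|cccc}
\toprule
Test & $s>2/3$ & $s=2/3$ & $1/2<s<2/3$ & $s\leq1/2$\\
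\midrule
Chi-square & yes & no & no & no\\
Permutation, bias-corrected & yes & yes & no & no\\
Permutation, biased & yes & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{K-Sample Testing}

Let $X=e^{1/U}$, and let $Y$ be an independent label with six equally likely classes. By Theorem~\ref{thm:heavy}, the limit of $T_n$ equals $\sqrt{10}$ with probability $1/6$ and is negative otherwise. The K-sample chi-square test at level $0.05$ therefore has limiting size $1/6$. This is close to the worst case, since Cantelli's inequality bounds the limiting size by $2/(2+x_{0.05}^2)<0.2$.

\section{Discussion}

Distance correlation has three tail thresholds. Its usual null theory, and its meaning as a measure of dependence, end at tail index $1$. The bias-corrected tests detect every dependence down to index $2/3$, and the original permutation test down to index $1/2$. When means may be infinite, the results favor the biased statistic if permutations are affordable, and Algorithm~\ref{alg} if a closed-form p-value is needed.

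Apart from the validity of Algorithm~\ref{alg}, the testing results are asymptotic, and they concern the Euclidean distance in fixed dimensions. We have not computed $\alpha_0$, and we expect the convergence for Cauchy tails to be very slow. The alternative we use to defeat the bias-corrected permutation test between the indices $1/2$ and $2/3$ has widely separated tail dependence, and the failure is shown along a subsequence at small levels. Exact conditions for general metrics of negative type remain open.

\clearpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Background}\label{sec:bg}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $\PP_0$ denotes probability under independence. We use the strong law for U-statistics \cite{Serfling} without further mention.

\subsection{Biased and Bias-corrected Statistics}

The triangle inequality gives $0\leq k(x,x')\leq\min\{|x|,|x'|\}$. Vectors at an angle of at most $60^\circ$ satisfy $|x-x'|\leq\max\{|x|,|x'|\}$. So $\RR^p$ can be partitioned into at most $N=N(p,q)$ Borel cones such that
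\begin{equation}\label{eq:cone}
k(x,x')\geq\tfrac12\min\{|x|,|x'|\}\quad\text{for $x,x'$ in the same cone},
\end{equation}
and likewise for $\RR^q$ and $l$.

For symmetric arrays indexed by $i\neq j$, let $\langle f,g\rangle=\sum_{i\neq j}f_{ij}g_{ij}$ and $\|f\|^2=\langle f,f\rangle$, and let a dot denote summation over an index. We identify a kernel with its array on the sample. The bias correction \cite{SR14} is
\[(\mc Cf)_{ij}=f_{ij}-\frac{f_{i\cdot}+f_{j\cdot}}{n-2}+\frac{f_{\cdot\cdot}}{(n-1)(n-2)}.\]
It is the orthogonal projection onto the arrays with zero row sums, and it annihilates arrays of the form $c_i+c_j$. Put $D_n(f,g)=\langle\mc Cf,\mc Cg\rangle/(n(n-3))$. With $A=\mc Ck$, $B=\mc Cl$ and $D_n=D_n(k,l)$,
\[\Dcov_n=4D_n,\qquad T_n=\frac{n\langle A,B\rangle}{\|A\|\|B\|}=\frac{n^2(n-3)D_n}{\|A\|\|B\|},\]
and $T_n=0$ if the denominator vanishes. The biased statistic is $\Dcov^b_n=4D_n^b$, where $n^2D_n^b$ is the inner product of the doubly centered $n\times n$ matrices of $k$ and $l$. Covariances and correlations have the same permutation p-values.

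For distinct $i,i',j,j'$ write $\square f=f_{ij}-f_{ij'}-f_{i'j}+f_{i'j'}$. Then
\begin{align}
n(n-3)D_n(f,g)&=\langle f,g\rangle-\frac2{n-2}\sum_if_{i\cdot}g_{i\cdot}+\frac{f_{\cdot\cdot}g_{\cdot\cdot}}{(n-1)(n-2)},\label{eq:three}\\
D_n(f,g)&=\frac1{4(n)_4}\sum_{i,i',j,j'\text{ distinct}}\square f\,\square g.\label{eq:four}
\end{align}
The first identity is the expansion of $\langle\mc Cf,g\rangle$. For the second, $\square f=\square\mc Cf$, so we may assume zero row sums. The sums of $f_{ij}g_{ij'}$ and $f_{ij}g_{i'j'}$ over distinct indices are then $-\langle f,g\rangle$ and $2\langle f,g\rangle$. Hence the sum in \eqref{eq:four} equals $4(n-1)(n-2)\langle f,g\rangle$.

\subsection{Null Moments}

The same two sums, together with $2/(n)_2+4/(n)_3+4/(n)_4=2/(n(n-3))$, give for fixed arrays and a uniform permutation $\pi$
\begin{equation}\label{eq:perm}
\EE_\pi D_n(f,g^\pi)=0,\qquad\EE_\pi\big(nD_n(f,g^\pi)\big)^2=v_nD_n(f,f)D_n(g,g),\qquad v_n=\frac{2n}{n-3}.
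\end{equation}
By Cantelli's inequality, for any data and $x>0$,
\begin{equation}\label{eq:cant}
\max\{\PP_\pi(T_n^\pi\geq x),\ \PP_\pi(T_n^\pi\leq-x)\}\leq v_n/(v_n+x^2).
\end{equation}

Now let $X,Y$ be independent, and let $f,g$ be symmetric square-integrable kernels of $(X,U)$ and $(Y,V)$. The variables $\tilde f_{ij}$ for different unordered pairs are orthogonal, so \eqref{eq:four} and \eqref{eq:perm} give
\begin{equation}\label{eq:L2}
\EE D_n(f,f)=\|\tilde f\|_2^2\leq\|f\|_2^2,\qquad\EE\big(nD_n(f,g)\big)^2=v_n\|\tilde f\|_2^2\|\tilde g\|_2^2.
\end{equation}
By \eqref{eq:four} again, $S=\langle\tilde f,\tilde g\rangle/(n)_2$ satisfies $\EE[D_n(f,g)S]=\EE S^2=2\|\tilde f\|_2^2\|\tilde g\|_2^2/(n)_2$. Therefore
\begin{equation}\label{eq:proj}
\EE\Big(nD_n(f,g)-\frac{\langle\tilde f,\tilde g\rangle}{n-1}\Big)^2\leq\frac Cn\|f\|_2^2\|g\|_2^2.
\end{equation}

We use two limit theorems for symmetric degenerate kernels $h$ of independent identically distributed observations. For fixed $h\in L^2$ with eigenvalues $\lambda_i$, the sum $n^{-1}\sum_{i\neq j}h_{ij}$ converges in law to $\sum_i\lambda_i(\mc N_i^2-1)$ \cite[Section 5.5.2]{Serfling}. For $h$ depending on $n$, it converges to $\mc N(0,2\eta)$ provided \cite[Proposition 3.2]{dJ}
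\begin{equation}\label{eq:dJ}
\EE h_{12}^2\rightarrow\eta,\quad\EE h_{12}^4=o(n^2),\quad\EE h_{12}^2h_{13}^2=o(n),\quad\EE h_{12}h_{23}h_{34}h_{41}\rightarrow0.
\end{equation}

\subsection{Truncation}

In terms of quantiles,
\begin{equation}\label{eq:quant}
m_X(1/u)=\int_0^1a(w\vee u)\,dw,\qquad\sigma_X(1/u)^2=\int_0^12w\,a(w\vee u)^2dw.
\end{equation}
As $a$ is nonincreasing, $ua(u)\leq\sigma_X(1/u)\leq m_X(1/u)$. Also $k\leq a(W_X)$.

\begin{lemma}\label{lem:trunc}
Let $0<u\leq1$ and $\sigma=\sigma_X(1/u)$.
\begin{itemize}
\item[(i)] A symmetric kernel with $0\leq f\leq a(W_X\vee u)$ satisfies $\|f\|_2\leq\sigma$, $\|f\|_\infty\leq\sigma/u$ and $\sup_z\|f(z,\cdot)\|_2^2\leq\sigma^2/u$. If $nu\geq1$, then $\operatorname{Var}(\|f\|^2)\leq6n^4\sigma^4/(nu)$.
\item[(ii)] $\EE\min\{k,a(u)\}^2\geq\sigma^2/(4N)$. In particular, $X$ is light if and only if $k\in L^2$.
\item[(iii)] $\PP(\square k\neq0)>0$, and almost surely $\|A\|\geq c\max\{n,\|k\|\}$ for all large $n$.
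\end{itemize}
\end{lemma}

\begin{proof}
(i) The three norm bounds follow from \eqref{eq:quant}. The variance is at most $2n^2\EE f_{12}^4+4n^3\EE f_{12}^2f_{13}^2\leq2n^2\sigma^4/u^2+4n^3\sigma^4/u$.

(ii) By \eqref{eq:cone} and Cauchy--Schwarz over the cones, $\PP(k>t)\geq\PP(|X|>2t)^2/N$. Multiply by $2t$ and integrate over $t<a(u)/2$.

(iii) Take $x\neq x'$ in the support. If $x_i,x_j$ are near $x$ and $x_{i'},x_{j'}$ are near $x'$, then $\square k$ is near $|x-x'|$. So $\PP(\square k\neq0)>0$, and \eqref{eq:four} gives $\|A\|\geq cn$ eventually. Next choose $R$ with $\PP(|X|\leq R)>3/4$. When $|x_{i'}|,|x_{j'}|\leq R$ we have $\square k\geq k_{ij}-2R$. Eventually each $(i,j)$ admits at least $(n-1)(n-2)/2$ such pairs $(i',j')$, so $\|A\|^2\geq\|(k-2R)_+\|^2/8$. Hence $\|k\|\leq3\|A\|+2Rn\leq C\|A\|$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cons}}

Write $\phi=m_Xm_Y$. By \eqref{eq:quant}, the following three statements are equivalent:
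\begin{equation}\label{eq:half}
m_X(n)+m_Y(n)=o(n),\quad a(u)+b(u)=o(u^{-2}),\quad\PP(|X|>t)+\PP(|Y|>t)=o(t^{-1/2}).
\end{equation}
They follow from $\sigma_X\sigma_Y=o(n)$, since $ua(u)\leq\sigma_X(1/u)$ and both $\sigma_X,\sigma_Y$ are eventually bounded away from $0$. They also follow from the condition in (c).

For a cell put
\[Q=\PP(X\in H)\PP(Y\in H'),\qquad\Delta=\PP(X\in H,Y\in H')-Q.\]
If $\Delta=0$ for almost every cell, then almost every pair of projections of $X$ and $Y$ is independent, and so are $X$ and $Y$ by continuity of characteristic functions. Thus $\iint\Delta^2\in(0,\infty]$ under dependence. For each cell, $D_n(H,H')$ and $(n_{11}-\bar n)^2/n^2$ tend to $\Delta^2$ almost surely. By Fubini's theorem, almost surely this holds for almost every cell.

We need three lemmas. Given an integer $M$ and a number $v\in(0,1)$, call a cell
\begin{itemize}
\item \emph{far} if $t\geq a(1/(Mn))$ or $t'\geq b(1/(Mn))$;
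\item \emph{sparse} if it is not far, and either $t\geq a(M/n)$, $t'\geq b(v)$ or $t\geq a(v)$, $t'\geq b(M/n)$;
\item \emph{central} otherwise.
\end{itemize}
Let $\nu_X(u)=\#\{i:|x_i|>a(u)\}$, define $\nu_Y$ likewise, and put $\nu=\nu_X(M/n)\nu_Y(v)+\nu_X(v)\nu_Y(M/n)$. On sparse cells, $Q\leq Mv/n$ and $n_Hn_{H'}\leq\nu$.

\begin{lemma}\label{lem:part}
Let $n\rightarrow\infty$ through a set of integers. Suppose that $\rho_n$ satisfies, for every fixed $M$ and large $n$,
\[\phi(n/M)\leq2\rho_n/M,\qquad\phi(Mn)\leq M^3\rho_n,\qquad m_X(Mn)+m_Y(Mn)=o(\rho_n).\]
Given $\eps\in(0,1)$, there are $M,L\geq1$ and $v\leq\eps/(ML)$, depending only on $\eps,p,q$, such that for large $n$
\[\iint_{\rm central}Q\leq\eps\rho_n,\qquad\iint_{\rm not\ far}Q\leq L\rho_n.\]
Moreover, a sample of at most $n$ independent draws from any joint distribution with the given marginals satisfies all of the following with probability at least $1-\eps$:
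\begin{equation}\label{eq:good}
\begin{gathered}
n_Hn_{H'}=0\text{ on far cells},\qquad\iint_{\rm central}n_Hn_{H'}\leq\eps n^2\rho_n,\\
\iint n_Hn_{H'}=\sum_i|x_i|\sum_i|y_i|\leq Ln^2\rho_n,\qquad\nu\leq\frac{\eps n}L,\qquad\nu_X(v)+\nu_Y(v)\leq\frac n4.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The first property in \eqref{eq:good} fails with probability at most $2/M$. The half-spaces that contain $x$ and have offset below $r$ have measure at most $C\min\{|x|,r\}$. So on a rectangle $\{t<a(u),\,t'<b(u')\}$,
\[\iint Q\leq Cm_X(1/u)m_Y(1/u'),\qquad\EE\Big(\iint n_Hn_{H'}\Big)^{1/2}\leq n\Big(\iint Q\Big)^{1/2},\]
the second by Cauchy--Schwarz, since the integral factorizes. The central cells are covered by the rectangles with $(u,u')$ equal to $(M/n,M/n)$, $(1/(Mn),v)$ and $(v,1/(Mn))$. On these, $\iint Q$ is at most $C\rho_n/M$, $o(\rho_n)$ and $o(\rho_n)$. The cells that are not far form a rectangle with $\iint Q\leq CM^3\rho_n$. Finally, $\EE\sqrt\nu\leq2\sqrt{Mvn}$ and $\EE[\nu_X(v)+\nu_Y(v)]\leq2vn$. Apply Markov's inequality, choosing first $M$, then $L$, then $v$.
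\end{proof}

Call a joint distribution with the given marginals \emph{boxed} if it agrees with $F_XF_Y$ outside some box $\{|x|\leq R,|y|\leq R\}$. Then $X\one\{|X|>R\}$ is independent of $Y$, and $Y\one\{|Y|>R\}$ is independent of $X$. The \emph{box cells} are those with $t,t'<R$; they have finite measure.

Fix functions $\varphi(x),\psi(y)$ that are bounded by $1$, vanish outside the balls of some radius $R$, have mean zero, and are not almost surely zero. For $0<\theta\leq1/2$, let $P_\theta$ have density $1+\theta\varphi(x)\psi(y)$ with respect to $F_XF_Y$. It is boxed and dependent. To \emph{shuffle} a sample, permute uniformly the $y$-values of the observations inside the box.

\begin{lemma}\label{lem:shuffle}
Let $S$ be $D_n$ or $D_n^b$, and let $S^{\rm sh}$ be its value on the shuffled sample.
\begin{itemize}
\item[(i)] Under $P_\theta$, the law of the shuffled sample is contiguous to $\PP_0$ and within $\theta$ of it in total variation.
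\item[(ii)] Under $P_\theta$, $S-S^{\rm sh}\rightarrow d\theta^2$ in probability, for a finite constant $d$.
\item[(iii)] If the permutation test of $S$ is universally consistent, then $S^\pi-S\rightarrow0$ in probability under independence.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is the likelihood calculation for broken samples \cite{BH}. The set of indices in the box, and the observations outside it, have the same law as under $\PP_0$. Given that $m$ indices are in the box, the likelihood ratio after shuffling is
\[\frac1{m!}\sum_\pi\prod_{i=1}^m(1+\theta\varphi_i\psi_{\pi(i)})=\sum_{r=0}^m\theta^r\binom mr^{-1}e_r(\varphi)e_r(\psi),\]
where $e_r$ is the elementary symmetric polynomial. Under $\PP_0$ the $e_r(\varphi)$ are orthogonal with second moments at most $\binom mr$, as are the $e_r(\psi)$, and the two families are independent. So the ratio has second moment at most $1/(1-\theta^2)$, which gives both claims.

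(ii) Shuffling changes only the tables of box cells. Their contribution to $S$ tends to $\iint\Delta^2=d\theta^2$ by bounded convergence. Their contribution tends to $0$ under $\PP_0$, and hence also for the shuffled sample by (i).

(iii) Shuffling does not change the permutation distribution. If $P_\theta(S^\pi\geq S)\rightarrow0$, then (i) and (ii) give $\limsup_n\PP_0(S^\pi-S\geq d\theta^2+\theta)\leq\theta$. Let $\theta\rightarrow0$, and use that $(S,S^\pi)$ is exchangeable under $\PP_0$.
\end{proof}

\begin{lemma}\label{lem:plant}
If \eqref{eq:half} holds and $\phi(n)/n$ is unbounded, then some dependent joint distribution with the given marginals satisfies $\limsup_n\PP(T_n\leq-c)>0$ for some $c>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sample sizes.} The assumptions force $m_X,m_Y\rightarrow\infty$. We use the device of P\'olya peaks. Let $n_0$ be an integer at which $\phi(m)/m$ reaches a new maximum, and let $n$ maximize $\phi(m)/m^3$ over integers $m\geq n_0$; this is possible since $\phi(m)=o(m^2)$. Then
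\[\phi(m)\leq\phi(n)\max\{m/n,(m/n)^3\}\quad\text{for all integers }m\geq1.\]
We obtain infinitely many such $n$, along which $\phi(n)/n\rightarrow\infty$, and we restrict $n$ to them. Since $m_X(Mn)\leq M^3m_X(n)=o(\phi(n))$, and likewise for $Y$, Lemma~\ref{lem:part} applies with $\rho_n=\phi(n)$.

\emph{Step 2: choosing an outlier.} Fix a boxed distribution $P$ of radius $R$, and write $m=m_X(n)$. For some cone $G$, the variable $Z=\min\{|X|,a(1/n)\}\one\{X\in G\}$ has mean at least $m/N$. Choose $z$ with $\PP(Z>z)\leq1/(2Nn)\leq\PP(Z\geq z)$. As $a(1/n)\leq nm$, we get $\EE\min\{Z,z\}\geq m/(2N)$, and so $z\rightarrow\infty$. The set $E=\{x\in G:|x|\geq z\}$ has probability at least $1/(2Nn)$. Define $E'\subset\RR^q$ in the same way.

Consider a sample made of any fixed $(x_0,y_0)\in E\times E'$ and $n-1$ draws from $P$. By \eqref{eq:cone},
\[2k_{0\cdot}\geq\sum_{i\geq1}\min\{Z_i,z\}\one\{|x_i|>R\}.\]
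For large $n$ the right side has mean at least $nm/(3N)$ and second moment at most $2n^2m^2$. By the Paley--Zygmund inequality it is at least $nm/(6N)$ with probability at least $1/(72N^2)$. The corresponding event for $Y$ is independent of this one, because $P$ is boxed. So, with $c_1>0$ depending only on $N$,
\begin{equation}\label{eq:PZ}
\PP\big(k_{0\cdot}l_{0\cdot}\geq c_1n^2\phi(n)\big)\geq c_1.
\end{equation}

\emph{Step 3: its effect.} Let $\dot n_H,\dot n_{H'}$ be the margins of the $n-1$ random observations, and suppose these observations satisfy \eqref{eq:good}. On far cells one margin of the full table is at most $1$, so they contribute nothing. The box cells contribute $O(1)=o(\phi(n)/n)$.

On any other central cell, $\one_H(X)$ and $\one_{H'}(Y)$ are independent. In formula \eqref{eq:cellU} for $D_n(H,H')$, the quadruples avoiding the index $0$ contribute at most $CQ/n$ in $L^2$, by \eqref{eq:L2}. The others form a fraction $4/n$ of all quadruples. Each has one factor $(\xi_i-\xi_{i'})(\eta_i-\eta_{i'})$ free of the index $0$, with mean absolute value at most $4Q$. Hence $\EE|D_n(H,H')|\leq CQ/n$. These cells therefore contribute at most $\sqrt\eps\,\phi(n)/n$, except with probability $C\sqrt\eps$.

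Except with probability $2Mv\leq2\eps$, no random observation lies in $H\times H'$ for any sparse cell. Then $n_{11}=\one\{x_0\in H,y_0\in H'\}$ and $n_{00}\geq n/2$ on sparse cells. Since $(n_{10})_2\leq2\dot n_H^2$ and $(n_{01})_2\leq2\dot n_{H'}^2$, \eqref{eq:table} gives
\[(n)_4D_n(H,H')\leq\dot n_H\dot n_{H'}\big(4\eps n/L-n\one\{x_0\in H,y_0\in H'\}\big).\]
The integral of $\dot n_H\dot n_{H'}\one\{x_0\in H,y_0\in H'\}$ over all cells is $k_{0\cdot}l_{0\cdot}$. By \eqref{eq:good}, the right side integrates over the sparse cells to at most $5\eps n^3\phi(n)-nk_{0\cdot}l_{0\cdot}$.

Take $\eps$ small in terms of $c_1$. With \eqref{eq:PZ}, we find that \eqref{eq:good} and $D_n\leq-c_1\phi(n)/(2n)$ hold together with probability at least $c_1/2$. Also $\|k\|^2\leq2(\sum_{i\geq1}|x_i|)^2$, so $\|A\|\|B\|\leq2Ln^2\phi(n)$. Thus for all large $n$ the planted sample satisfies
\begin{equation}\label{eq:planted}
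\PP(T_n\leq-c)\geq c,
\end{equation}
where $c\leq1/(2N)$ depends only on $p$ and $q$, and not on $P$.

\emph{Step 4: one fixed alternative.} Enlarge $R$ beforehand so that both balls have probability at least $1/2$. Shrink $E,E'$ to bounded sets of probability at least $c/(2n)$; they are disjoint from the balls for large $n$. Let $\mu,\mu'$ be the marginals conditioned on $E,E'$, and $\mu_0,\mu_0'$ the marginals conditioned on the balls. Put
\begin{align*}
P^+&=P+\frac c{4n}(\mu-\mu_0)\otimes(\mu'-\mu_0'),\\
P^-&=P-\frac c{4n}(\mu\otimes\mu_0'+\mu_0\otimes\mu').
\end{align*}
The measure subtracted in $P^-$ lies outside the box and is at most $F_XF_Y$, so $P^-\geq0$. Hence $P^+\geq P^-+\frac c{4n}\mu\otimes\mu'$ is a boxed distribution, within $c/n$ of $P$ in total variation. Expand the $n$-fold product of this lower bound and keep the terms with one factor $\mu\otimes\mu'$. As $P^-\leq P$ has mass $1-c/(2n)$, \eqref{eq:planted} shows that a sample from $P^+$ has $T_n\leq-c$ with probability at least $(c/4)(c-c/2)=c^2/8$.

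Start from the dependent distribution $P_{1/2}$ and repeat the step $P\mapsto P^+$ at sample sizes $n_1,n_2,\ldots$ with $n_{j+1}\geq n_j^2$. The distributions converge in total variation to one with the given marginals, which is dependent if $n_1$ is large. It is within $o(1/n_j)$ of the $j$th distribution, so it satisfies $\liminf_j\PP(T_{n_j}\leq-c)\geq c^2/8$.
\end{proof}

\begin{proof}[Sufficiency in (a) and (b)]
In both cases \eqref{eq:half} holds and $\phi(n)=O(n)$, so Lemma~\ref{lem:part} applies with $\rho_n=Cn$. Fix a dependent distribution. We first show that
\begin{equation}\label{eq:signal}
\PP(D_n\geq\delta)\rightarrow1\quad\text{for some }\delta>0.
\end{equation}
By Fatou's lemma, $\liminf_n\iint D_n(H,H')_+\geq\iint\Delta^2$ almost surely. By \eqref{eq:lower} and \eqref{eq:good}, $\iint D_n(H,H')_-=O_P(1)$. This proves \eqref{eq:signal} when $\iint\Delta^2=\infty$.

Suppose $\iint\Delta^2<\infty$. On the event \eqref{eq:good}, the far and central cells contribute at most $C\eps$ to the negative part. On sparse cells, \eqref{eq:lower} and the multinomial moments give
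\[\EE D_n(H,H')_-\leq Cn^{-3}\EE[n_{10}n_{01}n_{11}]\leq CQ(Q+\Delta)\leq C(Q^2+\Delta^2).\]
There $Q\leq\eps/(Ln)$, so $\iint_{\rm sparse}Q^2\leq C\eps$. Also $\iint_{\rm sparse}\Delta^2\rightarrow0$ by dominated convergence, since a cell with $\Delta\neq0$ has $Q>0$ and is eventually not sparse. As $\eps$ is arbitrary, the negative part is $o_P(1)$, and \eqref{eq:signal} follows.

For (a), except with probability $1/M$ all $|x_i|\leq a(1/(Mn))$, and then $\|A\|^2$ is bounded by a sum with mean at most $n^2\sigma_X(Mn)^2$. The same holds for $B$. Hence $\|A\|\|B\|=o_P(n^3)$, and $T_n\rightarrow\infty$ in probability.

For (b), fix data satisfying \eqref{eq:good} and permute. The margins do not change, so far cells contribute nothing. By \eqref{eq:perm}, $\EE_\pi|D_n^\pi(H,H')|\leq Cn_Hn_{H'}/n^3$, so central cells contribute at most $C\eps$ in mean absolute value. Except with probability $\nu/n\leq\eps$, every sparse cell has $n_{11}=0$. Then \eqref{eq:table} is at most $\nu\,n_Hn_{H'}$, and these cells contribute at most $C\eps$. Thus $\PP(D_n^\pi\geq\delta)\rightarrow0$, and by \eqref{eq:signal} the p-value tends to $0$ in mean.
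\end{proof}

\begin{proof}[Sufficiency in (c)]
Split the cells according to whether $tt'>n^2$. Let $\kappa=n^{-1}\#\{(i,j):|x_i||y_j|>n^2\}$. Then
\[\EE\kappa\leq n\PP(|X||Y'|>n^2)+\PP(|X||Y|>n^2)\rightarrow0.\]
Every cell with $tt'>n^2$ has $\bar n\leq\kappa$. If $\kappa\leq1/2$, its observed table satisfies $(n_{11}-\bar n)^2\geq\bar n^2$, because $n_{11}$ is an integer. Except with conditional probability $\kappa$, all the permuted tables of these cells have $n_{11}=0$ and so attain this minimum. With probability tending to $1$, these cells therefore contribute at least as much to the observed statistic as to the permuted one.

By Fatou's lemma, the cells with $tt'\leq n^2$ make a contribution to the observed $D_n^b$ whose lower limit is at least $\iint\Delta^2>0$. Under permutation $n_{11}$ is hypergeometric, with mean $\bar n$ and variance at most $\bar n$. So their permuted contribution has conditional mean at most
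\[\frac1{n^2}\iint_{tt'\leq n^2}\bar n\leq\frac C{n^3}\sum_{i,j}\Psi(|x_i||y_j|),\qquad\Psi(z)=\int_0^z\min\{1,n^2/w\}\,dw.\]
Here we used that $\{t<r,\ t'<r',\ tt'\leq n^2\}$ has area $\Psi(rr')$. The assumption gives $\EE\Psi(|X||Y'|)=o(n)$. By \eqref{eq:half}, $\PP(|X||Y|>w)=O(w^{-1/4})$, so $\EE\Psi(|X||Y|)=O(n^{3/2})$. The bound thus tends to $0$ in mean, and so does the p-value.
\end{proof}

\begin{proof}[Necessity in (a)]
Fix $x>0$. If $\sigma_X\sigma_Y=o(n)$ but $\phi(n)/n$ is unbounded, apply Lemma~\ref{lem:plant}. It remains to treat the case where $\sigma_X(m)\sigma_Y(m)\geq cm$ for infinitely many integers $m$.

Take $n=Mm$, with $M$ a large constant, and $f=\min\{k,a(1/m)\}$. Lemma~\ref{lem:trunc}(i),(ii) and Chebyshev's inequality give $\|k\|\geq\|f\|\geq cn\sigma_X(m)$ with probability at least $0.9$. The same holds for $l$. By Lemma~\ref{lem:trunc}(iii), an event $\mc G=\{\|A\|\|B\|\geq c'n^3\}$ has $\PP_0(\mc G)\geq1/2$ along these $n$. This event is invariant under permutation, so \eqref{eq:cant} gives $\PP_0(\mc G,\,T_n<x/2)\geq c''>0$.

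Now choose $\theta<c''$ with $d\theta^2/c'<x/2$. Shuffling preserves $\|A\|$ and $\|B\|$, so Lemma~\ref{lem:shuffle}(i),(ii) give $P_\theta(T_n<x)\geq c''-\theta-o(1)$ along these $n$.
\end{proof}

\begin{proof}[Necessity in (b) and (c)]
We first show that both tests need \eqref{eq:half}. Suppose $a(1/n)\geq cn^2$ for infinitely many $n$, and work under independence. With probability bounded below, $N+1$ observations have $U_i\leq1/n$ and two others, $i'$ and $j'$, lie in a fixed ball. Two of the former, $i$ and $j$, share a cone, so $\square k\geq cn^2/3$ for large $n$. These four indices depend only on the $(x_i,U_i)$; choose them arbitrarily if the event fails. By Lemma~\ref{lem:trunc}(iii), $|\square l|\geq c$ with conditional probability bounded below.

Let $S_0$ be the statistic $D_n$ or $D_n^b$. Let $S_1,S_2,S_3$ be its values after exchanging $y_i$ with $y_{i'}$, $y_j$ with $y_{j'}$, and both. Only the entries between $\{i,i'\}$ and $\{j,j'\}$ are affected by both exchanges. So $S_0-S_1-S_2+S_3$ equals $2\,\square k\,\square l$ divided by $n(n-3)$ or $n^2$, and does not tend to $0$ in probability. But each $S_r-S^\pi$ has the law of $S_0-S^\pi$. Hence $S_0-S^\pi$ does not tend to $0$, and by Lemma~\ref{lem:shuffle}(iii) the test is not universally consistent.

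From now on assume \eqref{eq:half}. For (b), if $\phi(n)/n$ is unbounded, use Lemma~\ref{lem:plant}. When $T_n\leq-c$, the permutation p-value is at least $c^2/(v_n+c^2)$ by \eqref{eq:cant}.

For (c), suppose that $\mc B=\{(x,y):|x||y|>n^2\}$ has probability $\beta\geq c/n$ under $F_XF_Y$ for infinitely many $n$. Choose distinct $i,j$ uniformly. In sample I, draw $(x_i,y_i)$ from $F_XF_Y$ conditioned on $\mc B$, and the other observations from $F_XF_Y$. Obtain sample II by exchanging $y_i$ and $y_j$. The likelihood ratio of sample I to $\PP_0$ is $(n\beta)^{-1}\sum_r\one_{\mc B}(x_r,y_r)$, with second moment at most $1+1/c$. That of sample II is the average of this expression over the nonzero cyclic shifts of $\mathbf Y$, and obeys the same bound. So both samples are contiguous to $\PP_0$. They also have the same permutation distribution. If the test were universally consistent, Lemma~\ref{lem:shuffle}(iii) would give $D_n^b({\rm I})-D_n^b({\rm II})\rightarrow0$ in probability. We show that this is false.

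In each cell, $n_{11}$ is larger in sample I than in sample II by
\[w=(\one_H(x_i)-\one_H(x_j))(\one_{H'}(y_i)-\one_{H'}(y_j)),\]
and $\bar n$ is the same. Integrating $w^2+2w(n_{11}^{\rm II}-\bar n)$ and using the bounds on $k$ and $l$, we get
\begin{align*}
n^2\big(D_n^b({\rm I})-D_n^b({\rm II})\big)\geq{}&|x_i-x_j||y_i-y_j|-2|y_j|\sum_r|x_r|-2|x_j|\sum_r|y_r|\\
&-\frac2n\Big(n|x_j|+\sum_r|x_r|\wedge|x_i|\Big)\Big(n|y_j|+\sum_r|y_r|\wedge|y_i|\Big).
\end{align*}
Here $|x_j|$ and $|y_j|$ are $O_P(1)$. By \eqref{eq:half} and contiguity, $\sum_r|x_r|$ and $\sum_r|y_r|$ are $o_P(n^2)$. Since $|x_i||y_i|>n^2$, both $|x_i|$ and $|y_i|$ tend to infinity in probability. As $\EE\min\{|X|,t\}=o(\sqrt t)$ and $|x_i|=o_P(n^2)$, the first bracket is $o_P(n|x_i|^{1/2})$. Similarly the second is $o_P(n|y_i|^{1/2})$. The right side is therefore $(1+o_P(1))|x_i||y_i|$, and so $D_n^b({\rm I})-D_n^b({\rm II})\geq1-o_P(1)$.
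\end{proof}

\subsection{Proof of Corollary~\ref{cor:mom}}

\begin{proof}
If $\EE|X|^{2/3}<\infty$, then $a(u)=o(u^{-3/2})$, and $m_X(n)=o(\sqrt n)$ by \eqref{eq:quant}. With the same for $Y$, the conditions in (a) and (b) hold. If $s<2/3$, two Pareto marginals with index in $(s,2/3)$ have finite moments of order $s$, but $\phi(n)/n\rightarrow\infty$. Moments of order $1/2$ give $\EE(|X||Y'|)^{1/2}<\infty$, which implies the condition in (c). A Pareto marginal of index $1/2$ violates it and has all moments of lower order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

Upper tail dominance by $\chi_1^2-1$ is the idea of \cite{SPV}. We include a proof because we need a threshold that does not depend on the weights.

\begin{lemma}\label{lem:dom}
Let $G(y)=\PP(\chi_1^2>y)$. There is an absolute constant $x^*$ such that every $Z=\sum_iw_i(\mc N_i^2-1)$ with $w_1\geq w_2\geq\cdots\geq0$ and $\sum_iw_i^2=1$ satisfies $\PP(Z>x)\leq G(1+x)$ for $x\geq x^*$.
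\end{lemma}

\begin{proof}
Expanding the logarithm gives $\log\EE e^{\lambda Z}\leq\lambda^2/(1-2|\lambda|w_1)$ when $2|\lambda|w_1<1$. If $w_1\leq0.9$, then $\PP(Z>x)\leq Ce^{-0.55x}$, which suffices. So let $w_1>0.9$ and $\eps^2=1-w_1^2$, where we may assume $\eps>0$.

For $y\geq1$, both $G(y)$ and $G''(y)$ are of order $y^{-1/2}e^{-y/2}$. For $y\geq2$ and all real $r$, this gives
\[G(y-r)\leq G(y)-rG'(y)+Cr^2e^{|r|/2}G(y),\]
by Taylor's formula when $r\leq y/2$, and by $G(y-r)\leq e^{(r-y)/2}$ otherwise. Take $y=1+x/w_1$ and $r=\sum_{i\geq2}w_i(\mc N_i^2-1)/w_1$. Then $r$ is $\eps/w_1<1/2$ times a variable of the same form as $Z$, so $\EE r=0$ and $\EE r^2e^{|r|/2}\leq C\eps^2$. Since $y\geq1+x+x\eps^2/2$ and $e^{y/2}G(y)$ decreases on $(0,\infty)$,
\[\PP(Z>x)=\EE G(y-r)\leq(1+C\eps^2)e^{-x\eps^2/4}G(1+x).\]
This is at most $G(1+x)$ for $x\geq4C$.
\end{proof}

\begin{proof}[Proof of the theorem]
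Part (a) follows from Theorem~\ref{thm:null}, Lemma~\ref{lem:dom}, and the tail bound $e^{-x^2/4}$ for $\mc N(0,2\tau)$ with $\tau\leq1$.

For (b), there is a sequence $u\rightarrow0$ with $ua(u)\geq c\,\sigma_X(1/u)$. Take $n=\lceil1/u\rceil$. With probability bounded below, exactly $N+1$ observations have $U_i\leq u$. The largest $k_{ij}$ among them is then at least $a(u)/2$ by \eqref{eq:cone}. The sum of $k^2$ over the pairs with $W_X>u$ has mean at most $n^2\sigma_X(1/u)^2\leq Ca(u)^2$. By Markov's inequality, there is $c_2>0$ such that, with probability at least $c_2$, some pair has $k_{ij}\geq c_2\|k\|$. Since $A_{ij}\geq k_{ij}-2\sqrt n\|k\|/(n-2)$, this pair has $A_{ij}\geq c_2\|A\|/2>0$ for large $n$.

Let $Y$ be Bernoulli with success probability $1/(1+h)$, and let $\eta_r$ be the standardized $y_r$. Here $l(y,y')=yy'$, the row sums of $A$ vanish, and $\|B\|/n\rightarrow\operatorname{Var}Y$. Thus
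\[T_n=(1+o_P(1))T',\qquad T'=\sum_{r\neq r'}A_{rr'}\eta_r\eta_{r'}/\|A\|.\]
Given $\mathbf X$ as above and $y_i=y_j=1$, we have $\eta_i=\eta_j=\sqrt h$. So $T'$ has conditional mean at least $c_2h$ and conditional variance at most $8h+2$. Take $h=4x/c_2$. For large $x$, Chebyshev's inequality gives $T'\geq2x$ with conditional probability at least $1/2$. Therefore
\[\limsup_n\PP(T_n>x)\geq\frac{c_2}{2(1+h)^2}\geq\frac c{x^2}.\]
Finally, $x_\alpha\leq2\log(1/\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cant}}

\begin{proof}
Under independence $T_n$ has the law of $T_n^\pi$, so validity follows from \eqref{eq:cant}. For both Algorithm~\ref{alg} and the chi-square test, the p-value tends to $0$ exactly when $T_n\rightarrow\infty$.

For optimality take $X=e^{1/U}$, and let $Y$ have class probabilities $p_1,\ldots,p_K$. On classes $r,r'$, the kernel $\tilde l$ is a positive multiple of $\one\{r=r'\}-p_r-p_{r'}+\sum_jp_j^2$. By Theorem~\ref{thm:heavy}, $T_n\toD\sqrt2\,\tilde l(Y_1,Y_2)/\|\tilde l\|_2$. For uniform probabilities this limit equals $\sqrt{2(K-1)}$ on $\{Y_1=Y_2\}$. For non-uniform probabilities close enough to uniform, it still exceeds $x$ on this event, which now has probability $\sum_jp_j^2>1/K$.
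\end{proof}

\subsection{Proof of Theorem~\ref{thm:table}}

\begin{proof}
Put $\xi_i=\one_H(x_i)$ and $\eta_i=\one_{H'}(y_i)$, so that $k_{ij}=\int\xi_i\xi_j$ and $l_{ij}=\int\eta_i\eta_j$. Both statistics are bilinear in $(k,l)$. For $n^2D_n^b$, the integrand is $(\sum_i\xi_i\eta_i-\bar n)^2$. For $D_n$, by \eqref{eq:four} it is
\begin{equation}\label{eq:cellU}
D_n(H,H')=\frac1{4(n)_4}\sum_{i,i',j,j'\text{ distinct}}(\xi_i-\xi_{i'})(\eta_i-\eta_{i'})\,(\xi_j-\xi_{j'})(\eta_j-\eta_{j'}),
\end{equation}
a bounded U-statistic with mean $\Delta^2$. Counting concordant and discordant pairs gives \eqref{eq:table}.

Let $g=n_{11}n_{00}$ and $h=n_{10}n_{01}$. The expression \eqref{eq:table} is nonnegative if $n_{11}=0$. If $\min\{n_{11},n_{00}\}\leq1$, then $g\leq n$ and it is at least $-2nh$. Otherwise its first term is at least $g^2/4$, so it is nonnegative when $g\geq8h$. When $g<8h$, it equals
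\[(g-h)^2-g(n_{11}+n_{00}-1)-h(n_{10}+n_{01}-1)\geq-8nh.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}

\begin{proof}
If $X$ is light, then $D_n(k,k)\rightarrow\|\tilde k\|_2^2\in(0,\infty)$ by \eqref{eq:four} and Lemma~\ref{lem:trunc}. The half-space representation shows that $\tilde k$ is positive semidefinite. Part (a) now follows from \eqref{eq:proj} and the limit theorem for the fixed kernel $\tilde k\tilde l$. For (b) and (c), let $X$ be critical.

\emph{Step 1: truncation.} Put $I(u)=\int_u^12wa(w)^2dw$, so that $\sigma_X(1/u)^2=I(u)+u^2a(u)^2$. Criticality gives $u^2a(u)^2=o(I(u))$. So the derivative of $\log I$ with respect to $\log u$ tends to $0$, and $I$ is slowly varying at $0$. The increments of $\Lambda_X$ are bounded by those of $I$, and Lemma~\ref{lem:trunc}(ii) gives $\Lambda_X(u)\geq\sigma_X(1/u)^2/(4N)-u^2a(u)^2$. Hence $\Lambda_X(u)$ is continuous, slowly varying, and of the same order as $\sigma_X(1/u)^2$.

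Choose $\delta_n\rightarrow0$ so slowly that $u_*=1/(n\delta_n)\rightarrow0$ and $\Lambda_X(\delta_n/n)\sim\Lambda_X(u_*)$, and likewise for $Y$ if it is critical. Put
\[k^*=k\one\{W_X>u_*\},\qquad\gamma_X^2=\Lambda_X(1/n).\]
If $Y$ is critical, define $l^*$ and $\gamma_Y$ in the same way. If it is light, put $l^*=l\one\{W_Y>\sqrt{\delta_n}\}$ and $\gamma_Y=\|\tilde l\|_2$. Except with probability $\delta_n^2$, no pair of observations has $W_X\leq\delta_n/n$. Then $k-k^*$ agrees on the sample with a kernel of $L^2$ norm $o(\gamma_X)$. By \eqref{eq:L2}, and since $D_n(f,f)^{1/2}$ is a seminorm, we may replace $k,l$ by $k^*,l^*$ in both the numerator and the denominator.

\emph{Step 2: the denominator.} Criticality and $\gamma_X\rightarrow\infty$ give $\sup_{u\geq u_*}ua(u)=o(\gamma_X)$. So every symmetric kernel $0\leq f\leq k^*$ is at most $o(\gamma_X)/W_X$. The kernel $1/\max\{u,u'\}$ has operator norm at most $4$ on $L^2(0,1)$ \cite[Theorem 341]{HLP}. As $f-\tilde f$ has rank at most two, it follows that
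\begin{equation}\label{eq:op}
\|\tilde f\|_{\rm op}\leq\|f\|_{\rm op}=o(\gamma_X),\qquad\|f-\tilde f\|_2=o(\gamma_X).
\end{equation}
Lemma~\ref{lem:trunc}(i) and $nu_*\rightarrow\infty$ give $\|k^*\|^2/(n\gamma_X)^2\rightarrow1$ in probability. The difference $\|k^*\|^2-\|\mc Ck^*\|^2$ is nonnegative, with mean $o(n^2\gamma_X^2)$ by \eqref{eq:L2} and \eqref{eq:op}. So $D_n(k^*,k^*)/\gamma_X^2\rightarrow1$, and the same holds for $Y$. It remains to find the limit of $nD_n(k^*,l^*)/(\gamma_X\gamma_Y)$.

\emph{Step 3: a normal limit.} Let $h$ be a sum of a fixed number of terms $\tilde f\tilde g/(\gamma_X\gamma_Y)$. In each term suppose that
\[0\leq f\leq k^*\one\{W_X>u\},\qquad0\leq g\leq l^*\one\{W_Y>v\},\qquad nuv\rightarrow\infty,\]
where $u,v\leq1$ may depend on the term and on $n$. Centering changes the bounds of Lemma~\ref{lem:trunc}(i) only by constants. So $\|h\|_2=O(1)$, $\|h\|_\infty=o(n)$ and $\sup_z\|h(z,\cdot)\|_2^2=o(n)$. By \eqref{eq:op}, $\EE h_{12}h_{23}h_{34}h_{41}\leq\|h\|_{\rm op}^2\|h\|_2^2\rightarrow0$. If $\|h\|_2^2\rightarrow\eta$, then \eqref{eq:dJ} holds. By \eqref{eq:proj}, the corresponding sum of the terms $nD_n(f,g)/(\gamma_X\gamma_Y)$ converges in law to $\mc N(0,2\eta)$.

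If $Y$ is light, this applies to the single term $(k^*,l^*)$ with $\eta=1$, because $nu_*\sqrt{\delta_n}\rightarrow\infty$. This proves (b).

\emph{Step 4: two critical variables.} Fix $J$. Choose $1=u_0>\cdots>u_J=u_*$ with $\Lambda_X(u_i)=(i/J)\Lambda_X(u_*)$, and put $f_i=k\one\{u_i<W_X\leq u_{i-1}\}$. Define thresholds $u'_j$ and kernels $g_j$ from $Y$ in the same way. By slow variation, $u_i/u_{i-1}\rightarrow0$ and $u'_j/u'_{j-1}\rightarrow0$. The $f_i$ have disjoint supports, as do the $g_j$. By \eqref{eq:op}, the kernels $\tilde f_i\tilde g_j/(\gamma_X\gamma_Y)$ are therefore asymptotically orthogonal, with squared norms tending to $1/J^2$.

Pass to a further subsequence on which every $nu_iu'_j$ converges in $[0,\infty]$. Call the block $(i,j)$ dense if $nu_iu'_j\rightarrow\infty$, and empty if $nu_{i-1}u'_{j-1}\rightarrow0$. Along a diagonal of the grid, the ratios of successive values of $nu_iu'_j$ tend to $0$. So each diagonal has at most two other blocks, and there are at most $4J$ in total. Their joint contribution has limiting second moment at most $8/J$, by \eqref{eq:proj}.

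For an empty block, with probability tending to $1$ no observation has both $U\leq u_{i-1}$ and $V\leq u'_{j-1}$. The first two terms of \eqref{eq:three} then vanish, and $nD_n(f_i,g_j)=n(f_i)_{\cdot\cdot}(g_j)_{\cdot\cdot}/(n)_4$. By Cauchy--Schwarz, $\EE f_i\leq u_{i-1}\gamma_X$ and $\EE g_j\leq u'_{j-1}\gamma_Y$. So this nonnegative expression has mean $o(\gamma_X\gamma_Y)$.

By Step 3, the dense blocks converge to $\mc N(0,2\eta)$, where $\eta J^2$ is their number. The dense blocks eventually lie inside $\{W_XW_Y>1/n\}$ and the empty ones outside it, so $|\eta-\tau|\leq4/J$. Letting $J\rightarrow\infty$ proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}

\begin{proof}
Relabel the sample in increasing order of $U_i$. The $y_i$ remain independent copies of $Y$, independent of $\mathbf X$. We first show that the array $k/\|k\|$, padded with zeros, converges in law to $w$ in $\ell^2$.

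Under regular variation, $(x_i/a(1/n))_{i\leq M}\toD(\zeta_i)_{i\leq M}$ for each $M$, and Karamata's theorem gives $n\sigma_X(n)\sim Ca(1/n)$ \cite{Resnick}. Except with probability $2/M$ we have $U_M>M/(2n)$. The sum of $k_{ij}^2$ over $\max\{i,j\}>M$ is then bounded by a variable with mean at most
\[n^2\sigma_X(2n/M)^2\leq\big(CM^{2-2/s}+o(1)\big)\,a(1/n)^2.\]
As $s<1$ and $k$ is continuous and homogeneous, $k/a(1/n)$ converges in law in $\ell^2$ to $(k(\zeta_i,\zeta_j))_{i\neq j}$. This limit is nonzero by \eqref{eq:cone}, so we may normalize. For $X=e^{1/U}$, we have $k_{12}=x_2$ and every other pair has $k_{ij}\leq x_3$. Since $\log(x_2/x_3)=1/U_2-1/U_3$ is of order $n$ in probability, $nx_3/x_2\rightarrow0$, and the claim holds again.

The projection $\mc C$ is a contraction, and it moves a unit array supported on $M$ fixed indices by $O(n^{-1/2})$. Hence $\|A\|/\|k\|\rightarrow1$ in probability, and
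\[T_n=(1+o_P(1))\sum_{i\neq j}\frac{k_{ij}}{\|k\|}\cdot\frac{nB_{ij}}{\|B\|}.\]
By \eqref{eq:perm}, the terms with $\max\{i,j\}>M$ have a sum whose second moment given $\mathbf X$ is at most $v_n$ times their share of $\|k\|^2$. The limiting series satisfies the same bound. So it suffices to find the limit of each $nB_{ij}/\|B\|$.

If $Y$ is light, the strong law gives $B_{ij}\rightarrow\tilde l(y_i,y_j)$ and $\|B\|/n\rightarrow\|\tilde l\|_2$. Otherwise Lemma~\ref{lem:trunc} gives $\|B\|\geq c\|l\|$ and $\|l\|/n\rightarrow\infty$. For every $R$,
\[|B_{ij}|\leq C\big(|y_i|+|y_j|+l_{\cdot\cdot}/n^2\big),\qquad l_{\cdot\cdot}\leq Rn^2+\#\{r:|y_r|>R\}\,\|l\|.\]
Letting $n\rightarrow\infty$ and then $R\rightarrow\infty$ shows that $nB_{ij}/\|B\|\rightarrow0$ in probability.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:est}}

\begin{proof}
Under independence, $\Dcor_n\rightarrow0$ for all marginals by \eqref{eq:perm}. If both variables are light, then $\sigma_X\sigma_Y$ is bounded and $a(u)+b(u)=O(1/u)$, so $\phi(n)=O(\log^2n)$. Under dependence \eqref{eq:signal} holds and $\|A\|\|B\|=O_P(n^2)$, so $\Dcor_n$ does not tend to $0$.

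If one variable is not light, then $\|A\|\|B\|/n^2\rightarrow\infty$ by Lemma~\ref{lem:trunc}. Under the dependent distribution $P_\theta$, shuffling changes $\Dcor_n$ by $o_P(1)$, by Lemma~\ref{lem:shuffle}(ii). The shuffled correlation tends to $0$ by Lemma~\ref{lem:shuffle}(i). Hence $\Dcor_n\rightarrow0$ under $P_\theta$.
\end{proof}

\end{document}
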